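# Hardness of Improper One-Sided Learning Beyond Conjunctions: MOD 6 Gates and Dichotomies From Random CSP Refutation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In one-sided learning, the goal is a rule that fires reasonably often and is almost never wrong when it fires. Durgin and Juba proved that conjunctions are hard to learn in this sense if random CSPs are hard to refute. They suggested that this essentially determines which natural classes are learnable. We show that hardness reaches further.

Assume that for every $C$, some nontrivial random CSP of some arity $k$ is hard to refute with $n^{C\sqrt k}$ constraints. (Known algorithms for $k$-SAT need about $n^{k/2}$.) Then a single $\mathrm{MOD}_6$ gate has no polynomial-time one-sided learner, even an improper one. This is so although the gate is PAC-learnable and cannot express a conjunction of six literals.

Under the same assumption, we locate the exact boundary for three families of gates defined by formal languages. For any finite set of languages closed under complement, regular or not, the AND of two gates is learnable exactly when all the languages are recognized by finite $p$-groups for one prime $p$. We give similar dichotomies for the AND of two commutative regular gates without complements, and for single gates that test the word problem of a finitely generated monoid. Gaussian elimination handles every learnable case.

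**Keywords:** Abductive Learning, Reliable Learning, Improper Learning, CSP, Modular Gates

## 1. Introduction

Three learning models put a hard constraint on false positives:

(i) *Heuristic learning* (Pitt and Valiant, 1988) asks for a nearly sound rule that covers many positive examples.

(ii) *Positive-reliable learning* (Kalai et al., 2012) asks for a nearly sound rule that misses about as few positive examples as the best sound rule in a class.

(iii) *Abduction* (Juba, 2016) asks for an event of noticeable probability on which the label is almost always true.

We work with abduction. Our lower bounds carry over to positive-reliable learning by Theorem 12 of Durgin and Juba (2019), and our algorithm meets that model's requirements as well.

Disjunctions and parities can be abduced in polynomial time. Conjunctions apparently cannot. A learner for them would PAC-learn DNF (Bshouty and Burroughs, 2005), and DNF is hard under assumptions on random $k$-SAT (Daniely and Shalev-Shwartz, 2016), local pseudorandom generators (Daniely and Vardi, 2021), sparse LPN (Applebaum et al., 2025) and subexponential LWE (Vardi, 2026).

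Durgin and Juba (2019) gave a direct reduction to abducing conjunctions from a large family of random CSPs. They remarked that nearly every natural class other than disjunctions and parities can express conjunctions, so that little remains to be classified. This raises the question of whether long conjunctions are the only obstacle.

**Our results.** Under a quantitative form of their assumption, they are not. A $\mathrm{MOD}_m$ gate tests whether an integer affine function of the attributes is divisible by $m$. These gates are PAC-learnable for every $m$ (Helmbold et al., 1992). They cannot express a conjunction of $m$ literals on distinct variables: among any $m$ integers some nonempty subset sums to $0$ modulo $m$, so from any accepted point we can flip a nonempty subset of those variables and still be accepted.

We prove that $\mathrm{MOD}_m$ gates are abducible exactly when $m$ is a prime power (Theorem 6). In particular, parities and $\mathrm{MOD}_3$ gates are each abducible, but the AND of one of each is not.

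We then determine how far hardness extends (Theorem 7). Every language $L$ defines a kind of gate: each true literal contributes a word, and the gate accepts if the concatenation lies in $L$. Conjunctions, disjunctions, thresholds and modular gates all arise this way. We give exact criteria for three families of such gates, and two of the families allow nonregular languages. In all three, the abducible classes are those handled by Gaussian elimination on low-degree monomials over one prime field. Disjunctions and parities are both instances of this.

The lower bounds assume that refutation stays hard with $n^{f(k)}$ constraints for some $f$ with $f(k)/\sqrt k$ unbounded. This is stronger than the assumption of Durgin and Juba, who need only that $f$ is unbounded. We use the extra strength only when two different primes interact, as in $\mathrm{MOD}_6$. The algorithms are unconditional.

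To our knowledge, neither the lower bound for $\mathrm{MOD}_6$ nor these classifications were known. Gavaldà et al. (2006) studied programs over finite monoids in the different setting of exact learning with queries.

**Technical overview.** The reduction of Durgin and Juba, which builds on Daniely et al. (2014), uses a conjunction only to recognize that $k$ bits are all zero. We let the hypothesis do this using auxiliary features that each depend on $d$ of the bits, and call such a representation a *gadget*. The features cost $O(n^d)$ attributes. A polynomial-time learner therefore refutes random $k$-ary CSPs with $n^{O(d)}$ constraints. Daniely (2016) used a similar trade between degree and number of constraints for halfspaces.

The classification consists of finding a gadget whenever the criterion for Gaussian elimination fails. A periodicity argument in the style of Morse and Hedlund (1938) gives either a gadget or a group structure. Commutators, as in Barrington (1989) and Barrington et al. (1990), give either a gadget or a finite nilpotent group. If two primes remain, the polynomials of Barrington, Beigel and Rudich (1994) give a gadget with $d=O(\sqrt k)$. The closest earlier use of these polynomials that we know is by Jansen and Pieterse (2019), who derived kernel lower bounds for worst-case CSPs modulo composites.

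## 2. Preliminaries

### 2.1. Abduction

Let $\mathcal D$ be a distribution on labeled examples $(x,y)\in\{0,1\}^N\times\{0,1\}$. A hypothesis $h^*$ is a *$\mu$-explanation* if $\Pr[h^*(x)=1]\ge\mu$ and $\Pr[h^*(x)=1\wedge y=0]=0$.

**Definition 1** *A class $\mathcal H$ is* abducible *if some algorithm behaves as follows. It receives $N,s,\mu,\epsilon,\delta$ and independent examples from a distribution that has a $\mu$-explanation in $\mathcal H$ of size at most $s$. It runs in time polynomial in $N,s,1/\mu,1/\epsilon,1/\delta$. With probability at least $1-\delta$ it outputs a Boolean circuit $h$ such that*

*(i) $\Pr[y=1\mid h(x)=1]\ge1-\epsilon$, and*

*(ii) $\Pr[h(x)=1]\ge 1/\mathrm{poly}(N,s,1/\mu,1/(1-\epsilon))$.*

This is the improper version of Juba's task, with the query written as a label. Allowing dependence on $s$ only strengthens our lower bounds. Our algorithm does not use $s$.

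### 2.2. Refuting Random CSPs

Call $P:\{0,1\}^k\to\{0,1\}$ *nontrivial* if it is false somewhere. A $P$-constraint on $n$ variables is $P(\ell_1,\dots,\ell_k)$, specified by a tuple of literals on distinct variables. A random instance consists of independent, uniformly random such tuples.

An algorithm *refutes* $P$ with $S(n)$ constraints if both of the following hold:

- On every satisfiable instance, it says "satisfiable" with probability at least $3/4$.
- On a $1-o(1)$ fraction of random instances, it says "random" with probability at least $3/4$.

Additional constraints can be ignored, so refutation only gets easier as $S$ grows.

**Assumption 2 ($\mathrm{RC}(\gamma)$, for $0\le\gamma<1$)** *For every constant $C$ there are $k$ and a nontrivial $k$-ary predicate that no randomized polynomial-time algorithm refutes with $\lceil n^{Ck^\gamma}\rceil$ constraints.*

The assumption weakens as $\gamma$ decreases, and the assumption of Durgin and Juba implies $\mathrm{RC}(0)$. For $k$-SAT, known polynomial-time algorithms need about $n^{k/2}$ clauses (Allen et al., 2015), and sum-of-squares lower bounds match this exponent (Kothari et al., 2017). This evidence supports every $\gamma<1$. We use only $\gamma\le1/2$.

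### 2.3. Gates and Gadgets

All alphabets are finite. For a word $w$, the power $w^0$ is the empty word.

**Definition 3** *For $L\subseteq\Sigma^*$, an* $L$-gate *is a function that accepts $x$ exactly when*
$$u\,w_1^{\ell_1(x)}\cdots w_t^{\ell_t(x)}\,v\in L,$$
*where $u,v,w_1,\dots,w_t$ are words and $\ell_1,\dots,\ell_t$ are literals. Its size is $t$ plus the total length of the words. For a set $\Gamma$ of languages, $\mathrm{AND}_c(\Gamma)$ is the class of ANDs of at most $c$ gates with languages in $\Gamma$.*

Over a one-letter alphabet, the language containing only the empty word gives conjunctions, and its complement gives disjunctions. The words of length divisible by $m$ give $\mathrm{MOD}_m$ gates.

**Definition 4** *A* $(k,d)$-gadget *for $\mathrm{AND}_c(\Gamma)$ is an expression of that class in which each occurrence of a literal is replaced by a Boolean function of at most $d$ coordinates of $z\in\{0,1\}^k$, and which accepts exactly when $z=0$.*

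Write $w\equiv_L w'$ if $uwv\in L\Leftrightarrow uw'v\in L$ for every *context* $(u,v)$. The quotient of $\Sigma^*$ by this relation is the *syntactic monoid* $M_L$. It is finitely generated, and $L$ is a union of its classes. It is finite if $L$ is regular. A language is *commutative* if membership depends only on the letter counts, and in that case $M_L$ is commutative.

**Definition 5** *A language $L\subseteq\Sigma^*$ is*

- *a* $p$-group language *if it is the preimage of a set under a homomorphism from $\Sigma^*$ to a finite $p$-group (possibly trivial);*
- $q$-stable *if $w\in L$ implies $wa^q\in L$ for every letter $a$;*
- *the* word problem *of a monoid generated by $\Sigma$ if it consists of the words equal to the identity.*

We use three standard facts about groups.

1. A group is nilpotent of class less than $k$ exactly when every left-normed commutator $[g_1,\dots,g_k]$ is trivial.
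2. A finitely generated nilpotent group in which every element has finite order is finite.
3. For a finite $p$-group $G$, the ideal $I$ of $\mathbb F_p[G]$ spanned by the elements $g-1$ satisfies $I^{|G|}=0$.

See Robinson (1996) for the first two and Jennings (1941) for the third.

## 3. Main Results: One-Sided Learning Of Modular Gates and Its Boundary

**Theorem 6 (Modular Gates)** *Fix $m\ge2$ with $r$ distinct prime factors. If $r=1$, then $\mathrm{MOD}_m$ gates are abducible. If $r\ge2$ and $\mathrm{RC}(1/r)$ holds, they are not.*

**Theorem 7 (Dichotomies)** *Assume $\mathrm{RC}(1/2)$.*

*(a) Let $\Gamma$ be a finite set of languages closed under complement. Then $\mathrm{AND}_2(\Gamma)$ is abducible if and only if, for some prime $p$, every member of $\Gamma$ is a $p$-group language.*

*(b) Let $\Gamma$ be a finite set of commutative regular languages. Then $\mathrm{AND}_2(\Gamma)$ is abducible if and only if, for some prime power $q$, every member of $\Gamma$ is $q$-stable.*

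*(c) Let $L$ be the word problem of a finitely generated monoid $M$. Then single $L$-gates are abducible if and only if $M$ is a finite $p$-group for some prime $p$.*

*The "if" directions need no assumption. For every constant $c$, they hold even for arbitrary unions of ANDs of $c$ gates.*

We first show that gadgets turn learners into refutation algorithms, and then construct the gadgets. The learning algorithm is in Appendix A.

### 3.1. The Reduction

Fix a class $\mathcal H=\mathrm{AND}_c(\Gamma)$ and a $(k,d)$-gadget for it. We may assume $1\le d\le k$. List the variable factors of all its gates as $w_1^{J_1(z)},\dots,w_t^{J_t(z)}$. For each $j$, fix a set $I_j\subseteq[k]$ of exactly $d$ coordinates that determine $J_j$, and regard $J_j$ as a function of those coordinates.

Let $P$ be a nontrivial $k$-ary predicate, and fix $b$ with $P(b)=0$. For a constraint $K=P(\ell_1,\dots,\ell_k)$ and an assignment $\xi\in\{0,1\}^n$, put
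$$z(K,\xi)=(\ell_1(\xi)\oplus b_1,\dots,\ell_k(\xi)\oplus b_k).$$
If $\xi$ satisfies $K$, then $z(K,\xi)\ne0$. If $K$ is random, then $z(K,\xi)$ is uniform.

The learning problem has one attribute $x_{j,\lambda}$ for each $j\in[t]$ and each $d$-tuple $\lambda$ of CSP literals. Thus $N=t(2n)^d$. The encoding $e(K)$ sets $x_{j,\lambda}=1$ exactly when $\lambda=(\ell_i)_{i\in I_j}$.

Given $\xi$, define $h_\xi\in\mathcal H$ by replacing the $j$th factor of the gadget with
$$\prod_{\lambda\,:\,J_j(\lambda(\xi)\oplus b_{I_j})=1} w_j^{\,x_{j,\lambda}}.$$
In $e(K)$, exactly one attribute with first index $j$ is on. The displayed product therefore evaluates to the $j$th factor of the gadget at $z(K,\xi)$. Hence
$$h_\xi(e(K))=1\iff z(K,\xi)=0.\tag{1}$$
The size of $h_\xi$ is at most $s=s_0(2n)^d$, where $s_0$ depends only on the gadget.

Suppose $\mathcal L$ abduces $\mathcal H$, and fix $\epsilon=1/4$ and $\delta=1/8$. There is a positive integer $\kappa$, depending only on $\mathcal L$, such that for $\mu\le1/2$ both its running time and the reciprocal of its guarantee in Definition 1(ii) are at most $(Ns/\mu)^\kappa$. Set
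$$\mu=2^{-k-2},\qquad T=n^{3\kappa d},\qquad S=n^{7\kappa d}.$$
For large $n$ we have $(Ns/\mu)^\kappa\le T$ and $S\ge16T^2$.

> **Algorithm 1: Refutation from a learner and a gadget**
>
> **Input:** $P$-constraints $K_1,\dots,K_S$.
>
> 1. Draw independent fair bits $y_1,\dots,y_S$. Let $K_i'=K_i$ if $y_i=0$, and let $K_i'$ be a fresh random constraint if $y_i=1$.
> 2. Run $\mathcal L$ for at most $T$ steps on the uniform distribution over the list $(e(K_i'),y_i)_{i\le S}$. If it outputs no circuit, return "random". Otherwise call the circuit $h$.
> 3. Return "satisfiable" if $h$ accepts at least $S/T$ entries and at least $3/4$ of the accepted entries have label $1$. Otherwise return "random".

The gadget is a fixed finite object, so Algorithm 1 is a uniform polynomial-time algorithm. It never tests membership in a language of $\Gamma$.

### 3.2. Analysis of The Reduction

**Lemma 8** *If $\mathcal H=\mathrm{AND}_c(\Gamma)$ is abducible, there is a constant $\kappa$ with the following property. Whenever $\mathcal H$ has a $(k,d)$-gadget with $d\ge1$, every nontrivial $k$-ary predicate can be refuted in polynomial time with $n^{7\kappa d}$ constraints.*

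The next two claims prove the lemma.

**Claim 9** *For large $n$, Algorithm 1 returns "satisfiable" with probability at least $3/4$ on every satisfiable input.*

**Proof** Let $\xi$ satisfy the input. By (1), $h_\xi$ rejects every entry labeled $0$. It accepts each entry independently with probability $2^{-k-1}=2\mu$. So with probability $1-o(1)$ it is a $\mu$-explanation for the list. In that event, the output of $\mathcal L$ passes step 3 with probability at least $7/8$. ■

**Claim 10** *On a $1-o(1)$ fraction of random inputs, Algorithm 1 returns "random" with probability at least $3/4$.*

**Proof** For a random input, the labels are independent of $K_1',\dots,K_S'$. Condition on these constraints, and fix a circuit that accepts $j\ge S/T\ge16T$ entries. By Hoeffding's inequality, at least $3j/4$ of their labels are $1$ with probability at most $\exp(-j/8)\le\exp(-2T)$.

There are fewer than $2^{T+1}$ descriptions of length at most $T$. Hence step 3 returns "satisfiable" with probability at most $2^{T+1}\exp(-2T)=o(1)$, over both the input and the coins. Markov's inequality gives the claim. ■

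**Corollary 11** *If $\mathrm{AND}_c(\Gamma)$ has a $(k,O(k^\gamma))$-gadget for every $k$, then under $\mathrm{RC}(\gamma)$ it is not abducible.*

This follows because $\kappa$ does not depend on $k$.

### 3.3. Gadgets From Distinct Primes

The next lemma is the construction of Barrington, Beigel and Rudich (1994), adjusted to take Boolean values modulo prime powers.

**Lemma 12** *Let $q_1,\dots,q_r>1$ be powers of distinct primes $p_1,\dots,p_r$. For every $k$ there are multilinear polynomials $Q_1,\dots,Q_r$ with nonnegative integer coefficients and $\deg Q_i\le q_i^2k^{1/r}$ such that, for $z\in\{0,1\}^k$:*

*(i) each $Q_i(z)$ is $0$ or $1$ modulo $q_i$;*

*(ii) $Q_i(z)\equiv0\pmod{q_i}$ for all $i$ if and only if $z=0$.*

**Proof** Let $a_i$ be least with $p_i^{a_i}>k^{1/r}$, so that $p_i^{a_i}\le p_ik^{1/r}$. Write $|z|$ for the Hamming weight. On the cube, $\binom{|z|}{j}$ is the elementary symmetric polynomial of degree $j$. Put
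$$R_i(z)=1-\prod_{j=0}^{a_i-1}\left(1-\binom{|z|}{p_i^{\,j}}^{p_i-1}\right).$$
This has degree at most $p_i^{a_i}-1$.

By Lucas's theorem, the $j$th binomial coefficient is congruent modulo $p_i$ to the $j$th base-$p_i$ digit of $|z|$. So modulo $p_i$, the value $R_i(z)$ is $0$ if $p_i^{a_i}$ divides $|z|$ and is $1$ otherwise. The same then holds for $R_i(z)^{q_i}$ modulo $q_i$.

Obtain $Q_i$ by making $R_i^{q_i}$ multilinear and reducing its coefficients into $\{0,\dots,q_i-1\}$. This gives (i) and the degree bound. All the residues vanish exactly when $\prod_ip_i^{a_i}$ divides $|z|$. That product exceeds $k$, which gives (ii). ■

For a multilinear polynomial $Q=\sum_U c_U\prod_{i\in U}z_i$ with nonnegative integer coefficients,
$$w^{Q(z)}=\prod_U\left(w^{c_U}\right)^{\prod_{i\in U}z_i}.$$
So $w^{Q(z)}$ may appear in a $(k,d)$-gadget whenever $\deg Q\le d$.

Call $(L,u,w,v)$ a *$p$-switch* if $uv\in L$, $uwv\notin L$, and for some power $q>1$ of $p$, membership of $uw^jv$ in $L$ depends only on $j\bmod q$ for all $j\ge0$.

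**Lemma 13** *If the languages of $\Gamma$ include switches for two distinct primes, then $\mathrm{AND}_2(\Gamma)$ has a $(k,O(\sqrt k))$-gadget for every $k$.*

**Proof** Let the switches be $(L_i,u_i,w_i,v_i)$ with periods $q_i$, for $i=1,2$. Take $Q_1,Q_2$ from Lemma 12. By part (i), $u_iw_i^{Q_i(z)}v_i\in L_i$ exactly when $Q_i(z)\equiv0\pmod{q_i}$. By part (ii), both gates accept exactly when $z=0$. ■

### 3.4. Classes Without Gadgets

We now show that the absence of gadgets forces the structure in Theorem 7.

**Lemma 14** *Let $\Sigma$ generate a group $G$ as a monoid, and suppose $G$ is not nilpotent. For every $k$ there are $g\ne1$ in $G$ and a product $W(z)$ of factors of the form $w^{1-z_i}$ such that $W(0)$ represents $g$, while $W(z)$ represents $1$ for every other $z\in\{0,1\}^k$.*

**Proof** Choose $g=[g_1,\dots,g_k]\ne1$ and expand it as a product of elements $g_i^{\pm1}$. Replace each occurrence by $w^{1-z_i}$, where $w$ is a word representing that occurrence. The product represents $[g_1^{1-z_1},\dots,g_k^{1-z_k}]$. A left-normed commutator with a trivial entry is trivial. ■

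**Lemma 15** *Let $\Gamma$ be closed under complement, and suppose that for some $k$ the class $\mathrm{AND}_2(\Gamma)$ has no $(k,1)$-gadget. Then for each $L\in\Gamma$, the monoid $M_L$ is a finite nilpotent group. Moreover, $\Gamma$ has a $p$-switch for every prime $p$ dividing $|M_L|$.*

**Proof** Fix $L\in\Gamma$ and a word $w$. Each context $(u,v)$ gives a binary sequence $\sigma$, where $\sigma(j)=1$ exactly when $uw^jv\in L$. This family of sequences is closed under shifts, since we may replace $u$ by $uw$.

Suppose two sequences in the family agree at positions $1,\dots,k$ and differ at position $0$. Name their contexts so that $uv\in L$ and $u'v'\notin L$. Then
$$\big[u\,w^{z_1}\cdots w^{z_k}\,v\in L\big]\ \wedge\ \big[u'\,w^{z_1}\cdots w^{z_k}\,v'\notin L\big]$$
is a $(k,1)$-gadget, contrary to the hypothesis.

Thus, throughout the family, each term is a fixed function of the next $k$ terms. Writing $V_j=(\sigma(j),\dots,\sigma(j+k-1))$, there is a map $\Phi:\{0,1\}^k\to\{0,1\}^k$ with $V_j=\Phi(V_{j+1})$ for all $\sigma$ and $j$. Every $V_j$ is in the image of $\Phi^{2^k}$, so it lies on a cycle of $\Phi$. With $E=(2^k)!$, the map $\Phi^E$ fixes all such points. Therefore
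$$V_0=\Phi^E(V_E)=V_E.$$
In particular $\sigma(E)=\sigma(0)$ for every context, so $w^E$ is the identity of $M_L$. Since $w$ was arbitrary, $M_L$ is a group in which every element has finite order.

Suppose $M_L$ is not nilpotent, and take $g$ and $W$ from Lemma 14. Some context $(u,v)$ distinguishes $g$ from $1$. Testing $uW(z)v$ for membership in $L$, or in its complement, is then a $(k,1)$-gadget. Hence $M_L$ is nilpotent. It is finitely generated, so it is finite.

Finally, let $p$ divide $|M_L|$. By Cauchy's theorem, some word $w$ represents an element of order $p$. Some context distinguishes $w$ from the empty word. This gives a $p$-switch in $L$ or in its complement. ■

**Lemma 16** *Let $L$ be commutative and regular, and let $p$ be prime. Suppose that for some $k$ there is no $(k,1)$-gadget consisting of one $L$-gate, and that $L$ has no switch for any prime other than $p$. Then $L$ is $q$-stable for every sufficiently large power $q$ of $p$.*

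**Proof** Let $A\subseteq M_L$ be the image of $L$. First,
$$a\in A\ \text{ and }\ e^2=e\quad\Longrightarrow\quad ae\in A.\tag{2}$$
Otherwise, take words $u$ and $w$ representing $a$ and $e$. Then $[uw^{z_1}\cdots w^{z_k}\in L]$ would be a $(k,1)$-gadget.

Since $M_L$ is finite, there is $\omega\ge1$ such that $b^\omega$ is idempotent for every $b\in M_L$. Write $\omega=p^i\omega'$ with $p\nmid\omega'$, and let $q\ge\omega$ be a power of $p$. Fix $a\in A$ and $b\in M_L$. We show that $ab^q\in A$.

Put $e=b^\omega$ and $g=b^q$. We have $b^{j+\omega}=b^j$ for all $j\ge\omega$, so $ge=g$. Also $\omega$ divides $q\omega'$, so $g^{\omega'}=e$. The positive powers of $g$ therefore form a cyclic group with identity $e$ and order prime to $p$. In this group write $g=eg_1\cdots g_t$, where $t\ge0$ and each $g_j$ has order a nontrivial power of a prime other than $p$.

By (2), $ae\in A$. If $ag\notin A$, there is $j$ such that
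$$a'=aeg_1\cdots g_{j-1}\in A\qquad\text{and}\qquad a'g_j\notin A.$$
Since $a'e=a'$, the sequence $a',a'g_j,a'g_j^2,\dots$ is periodic from its first term, with period the order of $g_j$. This is a switch for a prime other than $p$, a contradiction. ■

### 3.5. Proofs of The Main Theorems

All the positive statements follow from Theorem 18 in Appendix A. For this, note that the word problem of a finite $p$-group is a $p$-group language. This includes the language defining $\mathrm{MOD}_m$ when $m$ is a power of $p$. It remains to prove hardness.

**Proof of Theorem 6** Write $m=q_1\cdots q_r$ as a product of powers of distinct primes. Take $Q_1,\dots,Q_r$ from Lemma 12, and let
$$Q=\sum_{i=1}^r\frac m{q_i}\,Q_i.$$
Then $m$ divides $Q(z)$ exactly when each $q_i$ divides $Q_i(z)$, that is, when $z=0$. So a single $\mathrm{MOD}_m$ gate gives a $(k,O(k^{1/r}))$-gadget for every $k$. Apply Corollary 11. ■

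The lower bound holds even for gates of the form $\sum_{i\in U}x_i\equiv0\pmod m$. To see this, repeat each attribute $m-1$ times in the encoding and append $m-1$ attributes that are always $1$.

**Proof of Theorem 7** In each part, suppose the class is abducible. By Corollary 11, it does not have $(k,O(\sqrt k))$-gadgets for all $k$. In particular, for some $k$ it has no $(k,1)$-gadget. In parts (a) and (b), Lemma 13 also shows that $\Gamma$ has switches for at most one prime. Let $p$ be that prime, or any prime if there are no switches.

(a) By Lemma 15, every $M_L$ is a finite group whose order has no prime factor other than $p$. So every $L\in\Gamma$ is a $p$-group language.

(b) Lemma 16 applies to every $L\in\Gamma$. Since $\Gamma$ is finite, one power of $p$ works for all of them.

(c) Suppose some word $w$ has no positive power equal to $1$ in $M$. Then $[w^{z_1}\cdots w^{z_k}\in L]$ is a $(k,1)$-gadget. So $M$ is a group in which every element has finite order.

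Suppose $M$ is not nilpotent. Take $g$ and $W$ from Lemma 14, and let $v$ represent $g^{-1}$. Then $[W(z)v\in L]$ is a $(k,1)$-gadget. So $M$ is nilpotent, and hence finite.

Suppose two distinct primes $p_1,p_2$ divide $|M|$. Choose words $w_1,w_2$ representing elements of these orders, and apply Lemma 12 with $q_i=p_i$. None of $w_1$, $w_2$ and $w_1w_2$ represents $1$. Hence $[w_1^{Q_1(z)}w_2^{Q_2(z)}\in L]$ is a $(k,O(\sqrt k))$-gadget for every $k$, a contradiction. So $M$ is a finite $p$-group. ■

**Remarks.** The gadgets have $d=1$ in part (a) if some $M_L$ is not a finite nilpotent group, and in part (c) if $M$ is not one. In those cases $\mathrm{RC}(0)$ suffices, and so does the original assumption of Durgin and Juba.

Two gates are necessary in part (b). The language of words whose length is *not* divisible by $6$ is not $q$-stable for any prime power $q$. Yet its single gates are abducible, as we show at the end of Appendix A.

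## 4. Directions For Future Work

We have not classified all single gates. A simple open case accepts when a parity and a $\mathrm{MOD}_3$ test disagree. A gadget for it would need two Boolean functions, of degree $o(k)$ over $\mathbb F_2$ and $\mathbb F_3$ respectively, that differ at exactly one point of $\{0,1\}^k$. We do not know whether such functions exist. Extending part (b) to noncommutative regular languages is also open.

It would also be interesting to prove hardness for $\mathrm{MOD}_6$ from $\mathrm{RC}(0)$. Any lower-degree representation of OR modulo $6$ would weaken our assumption through Lemma 8. That degree must grow with $k$, however (Tardos and Barrington, 1998), so reaching $\mathrm{RC}(0)$ needs a different reduction.

## Appendix A. Abduction By Gaussian Elimination

Call a subset of $\{0,1\}^N$ *$(p,D)$-open* if it is a union of sets $\{x:F(x)\ne0\}$, where each $F$ is a polynomial over $\mathbb F_p$ of degree at most $D$. Any union of $(p,D)$-open sets is $(p,D)$-open. Multiplying polynomials shows that an intersection of $c$ such sets is $(p,cD)$-open.

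**Lemma 17** *Suppose that $L$ is a $p$-group language, or that $L$ is commutative and $q$-stable for a power $q$ of $p$. There is $D$, depending only on $L$ and $p$, such that every $L$-gate accepts a $(p,D)$-open set.*

**Proof** Write the gate's word letter by letter as $a_1^{\ell_1(x)}\cdots a_t^{\ell_t(x)}$, where each $\ell_j$ is a literal or the constant $1$.

The first case is a standard fact about programs over $p$-groups (see Barrington et al., 1990). Let $\phi:\Sigma^*\to G$ recognize $L$. In $\mathbb F_p[G]$, the image of the word is
$$\prod_{j=1}^t\big(1+\ell_j(x)(\phi(a_j)-1)\big).$$
On expanding, every term with at least $|G|$ factors of the form $\phi(a_j)-1$ vanishes. So the coefficient of each $g\in G$ is a polynomial in $x$ of degree less than $|G|$. This coefficient is the indicator that the word maps to $g$. Summing over the accepting elements expresses the gate as one such polynomial.

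In the second case, let $R\subseteq\mathbb N^\Sigma$ be the set of letter-count vectors of words in $L$. Stability gives $R+q\mathbb N^\Sigma\subseteq R$. By Dickson's lemma, every upward closed subset of $\mathbb N^\Sigma$ has finitely many minimal elements. Applying this within each residue class modulo $q$ shows that $R$ is a finite union of sets $\alpha+q\mathbb N^\Sigma$.

A count vector lies in $\alpha+q\mathbb N^\Sigma$ exactly when it is congruent to $\alpha$ modulo $q$ and is at least $\alpha$ in every coordinate. The congruence is recognized by the $p$-group $\mathbb Z_q^\Sigma$, so the first case applies to it. The inequality holds exactly when $\prod_{j\in U}\ell_j(x)\ne0$ for some set $U$ of positions whose letters have count vector $\alpha$. These products have degree at most $\|\alpha\|_1$. Taking intersections and unions completes the proof. ■

**Theorem 18** *Let $\Gamma$ be a finite set of languages that satisfy the hypothesis of Lemma 17 for the same prime $p$. For every constant $c$, arbitrary unions of members of $\mathrm{AND}_c(\Gamma)$ are abducible.*

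**Proof** By Lemma 17, there is a constant $D$ such that all these hypotheses accept $(p,D)$-open sets. We apply the usual span algorithm for parities (see Kalai and Kanade, 2021) to monomials.

Let $\psi(x)\in\mathbb F_p^B$ list the values of all multilinear monomials of degree at most $D$, so $B\le(N+1)^D$. Given $\eta>0$, draw
$$S=\left\lceil\frac{B^2\ln p+\ln(1/\delta)}{\eta}\right\rceil$$
examples. Let $V$ be the span of the vectors $\psi(x)$ over the examples labeled $0$. Output the hypothesis $h$ that accepts $x$ exactly when $\psi(x)\notin V$. Gaussian elimination constructs a circuit for $h$ in polynomial time.

Let $h^*$ accept a $(p,D)$-open set and have no false positives. If $h^*(x)=1$, some polynomial $F$ of degree at most $D$ is nonzero at $x$ and zero wherever $h^*$ rejects. As a linear function of $\psi$, this polynomial vanishes on $V$ but not at $\psi(x)$. So $h(x)=1$, and thus $h\ge h^*$ everywhere.

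There are at most $p^{B^2}$ subspaces of $\mathbb F_p^B$. A fixed subspace $V'$ with $\Pr[y=0\wedge\psi(x)\notin V']>\eta$ contains all the sampled negative vectors with probability at most $\exp(-\eta S)$. By a union bound, with probability at least $1-\delta$,
$$\Pr[h(x)=1\wedge y=0]\le\eta.$$

Take $\eta=\epsilon\mu$. If $h^*$ is a $\mu$-explanation, then $\Pr[h(x)=1]\ge\mu$ and $\Pr[y=0\mid h(x)=1]\le\epsilon$. ■

**Discussion.** The output contains every sound hypothesis in the class, so with $\eta=\epsilon$ the algorithm is also a positive-reliable learner.

The algorithm also handles a union of a $(2,D)$-open set and a $(3,D)$-open set. Run it once for each prime with parameters $\eta/2$ and $\delta/2$, and take the OR of the outputs. This covers the negation of a $\mathrm{MOD}_6$ gate. Thus the OR of a parity and a $\mathrm{MOD}_3$ test is abducible, while under $\mathrm{RC}(1/2)$ their AND is not.
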